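\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}

\title{Stable Instances of Euclidean TSP:\\ An Exact Algorithm in the Plane and Hardness in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instance of the traveling salesman problem (TSP) is $\alpha$-stable, in the sense of Bilu and Linial, if one tour stays uniquely optimal however the distances are stretched by factors between $1$ and $\alpha$. Friggstad, Khodamoradi, and Salavatipour showed that $(1+\epsilon)$-stable instances of $k$-means and $k$-median can be solved exactly in every fixed dimension. Their result suggests that a geometric problem with an approximation scheme becomes easy under any constant amount of stability. We show that for Euclidean TSP the answer depends on the dimension.

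In the plane, we find the optimum tour of every $(1+\epsilon)$-stable instance in the quasi-polynomial time $n^{O(\epsilon^{-3}\log^4 n)}$. The previous algorithm for stable TSP needs stability $1.8$. Ours is a local search over an exponentially large neighbourhood, and its error is proportional only to the length of the edges on which the current tour and the optimum differ.

In $\RR^3$, there is a constant $\epsilon_0>0$ for which $(1+\epsilon_0)$-stable instances are NP-hard under randomized reductions, although the problem has a PTAS there. Thus, unless NP has randomized quasi-polynomial algorithms, arbitrarily small constant stability makes Euclidean TSP in $\RR^d$ solvable in quasi-polynomial time exactly when $d\le 2$.
\end{abstract}

\section{Introduction}

Euclidean TSP is NP-hard already in the plane \cite{Pap77}, yet planar instances with many thousands of cities are solved to optimality \cite{ABCC}. Bilu and Linial \cite{BL12} proposed a general way to study such gaps: restrict attention to instances whose optimum survives a small multiplicative perturbation of the input. The assumption is most convincing when the perturbation can be arbitrarily small, so the best one can hope for is an exact algorithm under $(1+\epsilon)$-stability for every $\epsilon>0$.

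Friggstad, Khodamoradi, and Salavatipour \cite{FKS} achieved this for $k$-means and $k$-median in fixed dimension, by sharpening the analysis of a polynomial-time approximation scheme (PTAS). They also proved that stable $k$-means is hard in unbounded dimension, where no PTAS exists unless $\mathrm{P}=\mathrm{NP}$. In their results, stable instances are easy precisely where a PTAS is available. We ask whether the same holds for the best-known geometric problem with a PTAS, Euclidean TSP \cite{Aro98,Mit99}.

An instance is a set $P\subseteq\RR^d$ of $n$ points with rational coordinates, called \emph{terminals}. A \emph{tour} is the edge set of a Hamiltonian cycle on $P$, and $c(F)$ is the total Euclidean length of an edge set $F$.

\begin{definition}[$\alpha$-stability]
An instance is \emph{$\alpha$-stable} if some tour $O$ is the unique optimum under every symmetric length function $c'$ with $c\le c'\le\alpha c$. The function $c'$ need not be a metric.
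\end{definition}

The worst perturbation stretches exactly the edges of $O$. Hence $\alpha$-stability is equivalent to
\begin{equation}\label{eq:stable}
c(T\setminus O)>\alpha\cdot c(O\setminus T)\qquad\text{for every tour } T\neq O .
\end{equation}
This shows why a PTAS is not enough. With $\alpha=1+\epsilon$, stability separates $T$ from $O$ by a margin of $\epsilon\, c(O\setminus T)$. The error of a PTAS is proportional to $c(O)$, which is far larger once $T$ is mostly correct.

\subsection{Previous work}

Mihal\'ak, Sch\"ongens, \v{S}r\'amek, and Widmayer \cite{MSSW} showed that a greedy algorithm solves $1.8$-stable instances of metric TSP. For stability close to $1$ in $\RR^d$, we know of no earlier bound better than the worst-case time $2^{O(n^{1-1/d})}$ of de Berg, Bodlaender, Kisfaludi-Bak, and Kolay \cite{BBKK}. We also know of no earlier hardness result for Euclidean TSP with constant stability $\alpha>1$.

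Freitag, Mohammadi, Potukuchi, and Reyzin \cite{FMPR} solved $1.562$-stable instances of Euclidean Steiner tree. They observed that a \emph{fully} polynomial approximation scheme would handle every constant $\alpha>1$, but that only a PTAS is known. Exact algorithms under $(1+\epsilon)$-stability are known for independent set in planar graphs \cite{AABCD} and for clustering with penalties in doubling metrics \cite{KMZ}. Larger stability factors suffice for Max-Cut, Multiway Cut, and clustering in general metrics \cite{MMV14,AMM17}.

Makarychev and Makarychev \cite{MM20} introduced \emph{$\alpha$-certified} algorithms. On every input, such an algorithm returns a solution that is optimal for some $\alpha$-perturbation. It therefore solves $\alpha$-stable instances and gives an $\alpha$-approximation on all others. The greedy algorithm of \cite{MSSW} is not certified \cite{AABCD}.

On the negative side, \cite{FKS} introduced stability-preserving reductions, whose starting point is supplied by the smooth and strong PCPs of Paradise \cite{Par21}. That paper closes by asking which other stable problems such reductions can prove hard, and when stability makes other hard local search problems tractable. Our results address both questions for TSP.

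\subsection{Our Results}

Let $L$ denote the bit length of the input.

\begin{theorem}\label{thm:alg}
There is a deterministic algorithm that, given $\epsilon\in(0,1]$, finds the optimum tour of every $(1+\epsilon)$-stable instance of Euclidean TSP in $\RR^2$ in time $n^{O(\epsilon^{-3}\log^4 n)}\cdot L^{O(1)}$.
\end{theorem}

The running time is quasi-polynomial, and we do not know whether it can be made polynomial. The algorithm also has a guarantee without any stability assumption. The \emph{spread} of $P$ is the ratio of its largest to its smallest distance.

\begin{corollary}\label{cor:cert}
Euclidean TSP in $\RR^2$ has a $(1+\epsilon)$-certified algorithm that runs in time $n^{O(\epsilon^{-3}\log^4 n)}\cdot\Delta\cdot L^{O(1)}$ on instances of spread $\Delta$.
\end{corollary}

Our second theorem shows that neither statement is likely to extend beyond the plane.

\begin{theorem}\label{thm:hard}
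There is a constant $\epsilon_0>0$ such that solving $(1+\epsilon_0)$-stable instances of Euclidean TSP in $\RR^3$ is NP-hard under randomized reductions, even when the spread is polynomial in $n$. A polynomial-time algorithm would imply $\mathrm{NP}=\mathrm{RP}$, and a quasi-polynomial one would give randomized quasi-polynomial algorithms for all of NP.
\end{theorem}

\noindent{\bf Techniques:}
Both theorems turn on the paths that the current tour $T$ shares with the optimum $O$. These paths may be enormously long compared with $W=c(T\triangle O)$. With an error budget of $\epsilon W$ we can neither drop them nor double them, and they link changes that are far apart. In $\RR^3$ they can be routed to form any pattern, and this gives Theorem~\ref{thm:hard}.

In the plane, we follow the outline of \cite{FKS}: bound the error using only the part on which two solutions disagree, and always take the best improving move. The work lies in finding a neighbourhood for which such a bound holds. We first split the change from $T$ to $O$ into independent moves. The drawing of each move has small treewidth once its changed edges are contracted. We then cut this drawing recursively by closed curves that meet it only inside a few small rectangles. Such a curve may be very long and complicated, but we pay only for the rectangles. Moreover, the way it partitions the terminals can be recovered from $T$ and a short description. This lets a dynamic program search all the resulting tours.

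Several ingredients are borrowed. Analysing local search through the planarity of two superimposed solutions goes back to \cite{CH12,MR10}, and our splitting step uses layering \cite{Bak94} and ball growing \cite{Awe85}. Contracting cheap edges and patching along separators are standard in approximation schemes for TSP \cite{Aro98,AGKKW,Kle08}. Guessing separators of an unknown solution appears in \cite{AW13,MP22}, and searching large sets of tours by dynamic programming in \cite{DW00,CS03}. Chains of points in $\RR^3$ were used to prove APX-hardness of TSP under powers of Euclidean distances \cite{BNSWW}, and the use of induced grid graphs goes back to \cite{IPS82}.

\medskip
\noindent{\bf Outline of the paper:}
Section~\ref{sec:alg} proves Theorem~\ref{thm:alg} and Corollary~\ref{cor:cert}. Section~\ref{sec:roadmap} states the covering problem from which we reduce, and Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}.

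\section{Solving Stable Instances in the Plane}\label{sec:alg}

We assume that no three terminals are collinear and that no two have the same $x$-coordinate. To arrange this, move the terminals one at a time, each by at most $\epsilon/100$ times the minimum distance. One of $O(n^2)$ candidate positions on a tiny parabola avoids all the forbidden lines. Distances change by factors in $[1-\epsilon/50,1+\epsilon/50]$. By \eqref{eq:stable}, a $(1+\epsilon)$-stable instance stays $(1+\epsilon/2)$-stable with the same optimum, so it suffices to halve $\epsilon$. We also rescale so that the minimum distance lies in $[1,2]$.

A tour is \emph{simple} if it does not cross itself. Repeatedly uncrossing two edges makes any tour simple in $O(n^3)$ steps and only shortens it \cite{LS81}.

Our parameters are
\[
\delta=\frac{\epsilon}{30},\quad R=3\lceil\log_{1+\delta}n\rceil+9,\quad D=\lceil\log_{4/3}n\rceil,\quad h=\Big\lceil\frac{3600RD}{\delta}\Big\rceil,\quad s=h^2,\quad w=25Rh .
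\]
Here $R$ will bound a treewidth, $D$ the depth of a recursion, and $w$ the size of one cut. Note that $wD=O(\epsilon^{-3}\log^4 n)$ and $wD\le s$. If $wD>n$, then trying all tours fits in our time bound, so we assume $wD\le n$.

Let $\tau=\epsilon/(12n)$. To avoid square roots, we compute with rational edge lengths $\hat c$ such that $|\hat c(T)-c(T)|\le\tau$ for every tour $T$. Algorithm~\ref{alg} uses a set of tours $\cN(T)$, which is defined next.

\begin{algorithm}[h]
\caption{Best-Improvement Local Search}\label{alg}
\begin{algorithmic}
\State $T\gets$ any simple tour
\While{some $T'\in\cN(T)$ has $\hat c(T')\le \hat c(T)-4\tau$}
\State choose $T'\in\cN(T)$ minimizing $\hat c(T')$
\State $T\gets$ a simple tour obtained by uncrossing $T'$
\EndWhile
\State \Return $T$
\end{algorithmic}
\end{algorithm}

\subsection{The Neighbourhood}

A \emph{drawing} is a plane graph with straight edges, which we also regard as a set of points. A \emph{chord} is a segment between two terminals. A \emph{state} is a pair $(K,S)$, where $K$ is a drawing and $S\subseteq P$ consists of vertices of $K$. The initial state is $(T,P)$.

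The \emph{landmarks} of $K$ are the terminals, the vertices of $K$, and the points where a chord meets a non-collinear chord or a non-collinear edge of $K$. Let $\eta$ be the smaller of $1/(ns)$ and half the least difference between the $x$-coordinates of two terminals. For each $K$ we fix offsets $\eta_x,\eta_y\in(0,\eta]$. The \emph{admissible lines} are the lines $x=x(v)\pm\eta_x$ and $y=y(v)\pm\eta_y$, where $v$ is a landmark.

We choose the offsets so that no admissible line contains a landmark, and no two admissible lines cross on $K$ or on a chord. If $\eta_x$ is chosen first and then $\eta_y$, each has only polynomially many forbidden values. An \emph{admissible rectangle} is a closed, non-degenerate rectangle whose sides lie on admissible lines.

\begin{definition}[Cut]\label{def:cut}
A \emph{cut} of a state $(K,S)$ consists of the following.
\begin{enumerate}
\item A union $U$ of at most $w$ pairwise disjoint admissible rectangles. The finitely many points of $K\cap\partial U$ are called \emph{gates}.
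\item A set $\Lambda$ of gates that is the symmetric difference of at most $w$ runs. A \emph{run} is a set of gates that are consecutive around one rectangle.
\item A locally constant function $\psi:K\setminus\Lambda\to\{0,1\}$ that takes different values on the two sides of each gate in $\Lambda$.
\end{enumerate}
A point $z\in K\setminus\partial U$ has \emph{class} $2$ if it lies in $U$, and class $\psi(z)$ otherwise. The cut has three \emph{children} $(K_i,S_i)$, for $i=0,1,2$. The drawing $K_i$ consists of $\partial U$ and the points of class $i$, with new vertices at all gates and corners. The set $S_i$ consists of the terminals of $S$ of class $i$. The cut is \emph{balanced} if $|S_i|\le\frac34|S|$ for all $i$.
\end{definition}

Starting from $(T,P)$, apply balanced cuts in all possible ways to states with $|S|\ge2$. The process stops by depth $D$. Let $\cF(T)$ be the family of nonempty sets $S$ that occur.

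\begin{definition}[Neighbourhood]
A \emph{hierarchy} is a rooted tree of sets from $\cF(T)$ whose root is $P$, whose leaves are singletons, and in which each internal set is partitioned by its two or three children. A tour belongs to $\cN(T)$ if, for some hierarchy, at most $6wD$ of its edges leave each set of the hierarchy.
\end{definition}

\begin{lemma}\label{lem:dp}
In time $n^{O(wD)}L^{O(1)}$ one can minimize $\hat c$ over $\cN(T)$, or report that $\cN(T)$ is empty.
\end{lemma}

\begin{proof}
Each drawing $K$ that occurs lies on at most $n+4wD$ lines, and its vertices are intersections of these lines. So it has $n^{O(1)}$ landmarks, whose bit lengths grow additively with the depth. There are therefore $n^{O(w)}$ choices of $U$ and $\Lambda$.

Given $\Lambda$, the function $\psi$ is determined by one value on each component of $K$, and its consistency is easy to check. A component of $K_i$ either contains the boundary of a rectangle or is a component of $K$. Hence every drawing has at most $1+wD$ components, and there are at most $2^{1+wD}=n^{O(w)}$ choices of $\psi$. It follows that $\cF(T)$ can be listed in time $n^{O(wD)}L^{O(1)}$.

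The rest is the usual dynamic program. An entry for $S\in\cF(T)\setminus\{P\}$ specifies at most $6wD$ edges leaving $S$ and a pairing of these edges. It stores the cheapest system of disjoint paths that covers $S$, realizes the pairing, and obeys the bound $6wD$ on some hierarchy below $S$. To fill an entry, try every partition of $S$ into two or three sets of $\cF(T)$ and every choice of entries for the parts. Check that these agree on the edges between the parts, close no cycle, and give the required edges and pairing. For $S=P$, require a single cycle instead. The number of combinations is $|\cF(T)|^{O(1)}n^{O(wD)}$.
\end{proof}

\subsection{A Structural Theorem}

The next theorem is the main step of the analysis. It does not assume stability, and it does not assume that $O$ is optimal.

\begin{theorem}\label{thm:structure}
Let $T$ be a simple tour, let $O$ be any tour, and let $W=c(T\triangle O)$. If $c(T)-c(O)>5\delta W$, then some $T'\in\cN(T)$ satisfies
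\[
c(T')\le c(T)-\frac{c(T)-c(O)-5\delta W}{n}.
\]
\end{theorem}

A drawing $G$ \emph{extends} $K$ if it contains a subdivision of $K$, each of its vertices is a landmark of $K$, and each of its edges lies in $K$ or on a chord. A \emph{circuit} on $G$ is a multiset of edges of $G$ in which all degrees are even and all terminals lie in one component. For $A\subseteq E(G)$, we write $G/A$ for the graph obtained by contracting $A$. Loops and parallel edges are ignored when we speak of treewidth.

A \emph{move} is a triple $(G,A,X)$ such that $G$ extends $T$, $X$ is a circuit on $G$, the set $A\subseteq E(G)$ has $c(A)\ge1$, and $G/A$ has treewidth at most $R$.

\begin{lemma}\label{lem:split}
Let $T$ be a simple tour, let $O\ne T$ be a tour, and let $W=c(T\triangle O)$. There are $r\le n$ moves $(G_j,A_j,X_j)$ with
\[
\sum_{j=1}^r c(A_j)\le 2W\qquad\text{and}\qquad\sum_{j=1}^r\big(c(X_j)-c(T)\big)\le c(O)-c(T)+3\delta W .
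\]
\end{lemma}

\begin{lemma}\label{lem:dissect}
For every move $(G,A,X)$, some tour in $\cN(T)$ has length at most $c(X)+\delta\,c(A)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Apply Lemma~\ref{lem:dissect} to each move from Lemma~\ref{lem:split}. This gives $r\le n$ tours $T_j\in\cN(T)$ with $\sum_j(c(T_j)-c(T))\le c(O)-c(T)+5\delta W<0$. Take the shortest of them.
\end{proof}

The two lemmas are proved in the next three subsections. We use the following known facts.
\begin{enumerate}
\item[(F1)] In a connected plane graph, a minimal set of edges separating two given vertices forms a cycle in the dual graph.
\item[(F2)] A $k$-outerplanar graph has treewidth at most $3k-1$ \cite{Bod98}.
\item[(F3)] For $g\ge2$, the $g\times g$ grid has treewidth $g$, and a planar graph with no such grid as a minor has treewidth at most $6g$ \cite{RST94}.
\item[(F4)] Let $H$ be a simple, connected, bridgeless plane graph of treewidth at most $k$. There is a tree with internal degrees three, whose leaves are the edges of $H$, with the following property. For each edge of the tree, the two corresponding sets of edges of $H$ are separated by a simple closed curve that meets $H$ in at most $k+1$ points, all of them vertices.
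\end{enumerate}
Fact (F4) is the existence of optimal sphere-cut decompositions \cite{ST94,DPBF10}, combined with the bound $k+1$ on the branchwidth. See \cite{MP22} for the hypothesis on bridges.

\subsection{Splitting a Change into Moves}

We prove Lemma~\ref{lem:split}. Draw $T\cup O$, with a vertex at every terminal and every crossing. An \emph{island} is a connected component of the part of this drawing formed by $T\triangle O$. An island consists of whole chords, so it has length at least $1$ and there are at most $n$ islands. Their total length is $W$.

A \emph{configuration} uses the edges of $T\cap O$ once and puts each island in one of three modes:
\begin{itemize}
\item \emph{old}: use its $T$-edges once;
\item \emph{new}: use its $O$-edges once;
\item \emph{full}: use its $T$-edges once and its $O$-edges twice.
\end{itemize}
Each terminal meets equally many edges of $T\setminus O$ and $O\setminus T$, all in the same island. Hence all degrees are even in every configuration. The all-old configuration is $T$ and the all-new configuration is $O$. An island is \emph{live} in a configuration if it is not old.

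Let $Y$ be a configuration that is a circuit and has a live island. Let $G_Y$ be the connected drawing formed by $T$ and the live islands. Call two live islands \emph{adjacent} if they touch a common face of $G_Y$.

Let $Z$ be a longest live island, and let $I_t$ be the set of live islands within $t$ adjacency steps of $Z$. Take the least $t$ with $c(I_{t+1})\le(1+\delta)c(I_t)$. Since $(1+\delta)^t c(Z)\le c(I_t)\le n\,c(Z)$, we have $t\le\log_{1+\delta}n$. Put $I=I_t$ and $B=I_{t+1}\setminus I_t$, and let $J$ be the set of remaining live islands. Then $c(B)\le\delta\,c(I)$, and no island of $I$ is adjacent to an island of $J$.

Define configurations $X$ and $Y'$ by the following table, with all other islands old.
\begin{center}
\begin{tabular}{c|ccc}
 & islands of $I$ & islands of $B$ & islands of $J$\\\hline
$X$ & as in $Y$ & full & old\\
$Y'$ & old & full & as in $Y$
\end{tabular}
\end{center}

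\begin{claim}
Both $X$ and $Y'$ are circuits.
\end{claim}
\begin{proof}
Suppose one of them fails to connect terminals $p$ and $p'$. The edges of $G_Y$ that it does not use then contain a minimal set $C$ separating $p$ from $p'$. Every edge of $C$ lies in an island of $I$ or of $J$. By (F1), the edges of $C$ can be ordered cyclically so that consecutive ones share a face. So $C$ lies entirely in islands of $I$ or entirely in islands of $J$.

On each of these two groups, the configuration agrees with $Y$ or with $T$. Thus one of $Y$ and $T$ uses no edge of $C$. This is impossible, because both are circuits on $G_Y$.
\end{proof}

Let $A$ be the edge set of the islands in $I\cup B$, and let $G$ be the drawing $T\cup A$.

\begin{claim}
The triple $(G,A,X)$ is a move.
\end{claim}
\begin{proof}
Only the treewidth needs an argument. Deleting edges merges faces, and contracting a tree preserves them. So adjacent islands of $I\cup B$ become vertices of $G/A$ on a common face.

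Because $T$ is simple, every vertex of $G/A$ that is not a contracted island has degree two. It lies on a path of such vertices that ends at a contracted island, and it shares a face with that island. Hence every vertex can be reached from $Z$ in at most $t+2$ steps, each within one face. Taking a face at $Z$ as the outer face shows that $G/A$ is $(t+3)$-outerplanar. By (F2), its treewidth is at most $R$.
\end{proof}

We now compare lengths. Islands outside $B$ contribute equally to $c(X)+c(Y')$ and to $c(Y)+c(T)$. Consider an island of $B$ whose $T$-edges have length $a$ and whose $O$-edges have length $b$. It contributes $2a+4b$ to the first sum and at least $a+b$ to the second. The difference is at most $3(a+b)$, so
\begin{equation}\label{eq:telescope}
c(X)-c(T)\le c(Y)-c(Y')+3c(B)\le c(Y)-c(Y')+3\delta\,c(I).
\end{equation}
Also, $c(A)=c(I)+c(B)\le2c(I)$.

Start with $Y=O$, record the move $(G,A,X)$, replace $Y$ by $Y'$, and repeat. The live islands of $Y'$ are exactly those of $Y$ that are not in $I$. So after at most $n$ rounds we reach $Y=T$, and each island has belonged to $I$ exactly once. The values $c(I)$ therefore sum to $W$. Summing \eqref{eq:telescope} over the rounds proves Lemma~\ref{lem:split}.\qed

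\subsection{Finding a Cheap Balanced Cut}

Let $G$ extend $K$. The boundary of an admissible rectangle avoids the vertices of $G$, and its corners avoid $G$ altogether. So it meets $G$ only by crossing edges transversally. A cut of $(K,S)$ is \emph{compatible} with $G$ if its classes extend to a locally constant function $G\setminus\partial U\to\{0,1,2\}$.

\begin{lemma}\label{lem:cut}
Let $(K,S)$ be a state with $|S|\ge2$, let $G$ extend $K$, and let $A\subseteq E(G)$. Suppose that deleting at most $s$ vertices from $G/A$ leaves treewidth at most $R$. Then $(K,S)$ has a balanced cut, compatible with $G$, such that
\begin{equation}\label{eq:perimeter}
c(\partial U)\le 8w\Big(\frac{c(A)}{s}+\eta\Big).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{The dense case.} Suppose some union $U$ of at most $w$ disjoint admissible rectangles satisfies \eqref{eq:perimeter} and contains at least $|S|/4$ terminals of $S$. Let $p$ be the $\lceil|S|/4\rceil$-th of these from the left. Intersect the rectangles with the half-plane $x\le x(p)+\eta_x$, and discard any that become empty or degenerate. What remains contains exactly $\lceil|S|/4\rceil\le\frac34|S|$ terminals of $S$. Together with $\Lambda=\emptyset$ and $\psi=0$, it gives the required cut.

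From now on, we assume that every such $U$ contains fewer than $|S|/4$ terminals of $S$.

\medskip\noindent
\textbf{Blocks.} Let $\rho=c(A)/s$, and measure distances along edges of $A$. Choose a maximal set of vertices of $G$, called \emph{centres}, whose pairwise distances exceed $\rho$. Assign each vertex to its nearest centre, breaking ties by a fixed order on the centres. This partitions $V(G)$ into \emph{blocks}. Each block is connected by edges of $A$ and lies within distance $\rho$ of its centre.

The \emph{box} of a block is its bounding rectangle, widened by $\eta_x$ on the left and right and by $\eta_y$ above and below. It is admissible, has perimeter at most $8(\rho+\eta)$, and contains the block and its internal edges in its interior. By our assumption, each block contains fewer than $|S|/4$ terminals of $S$.

Consider the centres that share a component of $(V(G),A)$ with another centre. The balls of radius $\rho/2$ around them in $A$ are disjoint, and each has length at least $\rho/2$. So there are at most $2s$ such centres. (If $A$ is empty, there are none.) Every other block is a whole component of $(V(G),A)$, that is, a vertex of $G/A$.

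Let $G'$ be the plane multigraph obtained by contracting a spanning tree of each block. We have shown that deleting at most $3s$ vertices from $G'$ leaves treewidth at most $R$. A grid minor of side $2h(R+1)$ would contain $4h^2>3s$ disjoint grid minors of side $R+1$, and one of them would survive the deletion. So there is no such minor, and by (F3) the treewidth of $G'$ is at most $12h(R+1)\le w-1$.

\medskip\noindent
\textbf{A separating curve.} Join the components of $G'$ by bridges drawn in its faces, add a parallel copy of every edge, and subdivide every edge twice. On each original edge, put the two new vertices so close to its ends that they lie in the interiors of the corresponding boxes. The resulting graph $H$ is simple, connected, and bridgeless, and it still has treewidth at most $w-1$.

Give each block the weight equal to its number of terminals of $S$, and place this weight on one incident edge of $H$. Each edge receives less than $|S|/4$. A weighted centroid of the tree in (F4) is then an internal node, and its heaviest branch has weight between $|S|/3$ and $|S|/2$. The curve for that branch meets $H$ in at most $w$ vertices. A block that is not on the curve has all its edges on one side, so the blocks strictly on either side have total weight at most $\frac23|S|$.

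Undo the contractions, routing the curve through a thin neighbourhood of the spanning tree of each block that it visits. We obtain a simple closed curve $\Gamma$ that meets $G$ only within at most $w$ subarcs, which we call \emph{passages}. Each passage lies in the interior of a box. Take one such box for each passage, using the box of the visited block when there is one.

While two of these rectangles intersect, replace them by their common bounding rectangle. This does not increase the total perimeter. We end with a union $U$ of at most $w$ disjoint admissible rectangles that satisfies \eqref{eq:perimeter}. Each side of $\Gamma$ contains at most $\frac23|S|$ terminals of $S\setminus U$. More than $\frac34|S|$ terminals of $S$ lie outside $U$, so both sides contain such terminals. In particular, $\Gamma\not\subseteq U$.

\medskip\noindent
\textbf{A short description.} The curve $\Gamma$ may enter $U$ many times, but at most $w$ components of $\Gamma\cap\operatorname{int}U$ contain a passage. Each of these is an open arc whose ends lie on the boundary of one rectangle and off $G$. Replace each of these arcs by an arc of that boundary with the same ends, and leave the rest of $\Gamma$ unchanged. Call the resulting closed curve $\Gamma'$. It need not be simple, and it meets $G$ only on the replacement arcs.

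For $z\in G\setminus\partial U$, let $\psi(z)$ be the winding number of $\Gamma'$ around $z$, modulo $2$. This function is locally constant. Where an edge of $G$ crosses $\partial U$, the value changes exactly if the crossing lies on an odd number of replacement arcs. At the other crossings we extend $\psi$ by continuity. The set $\Lambda$ of gates at which $\psi$ changes is thus the symmetric difference of at most $w$ runs. So $U$, $\Lambda$, and the restriction of $\psi$ to $K$ form a cut compatible with $G$.

Each replacement is a homotopy inside one rectangle, so it does not change the winding number around any point outside $U$. Outside $U$, therefore, $\psi$ records the side of $\Gamma$. Classes $0$ and $1$ each contain at most $\frac23|S|$ terminals of $S$, and class $2$ contains fewer than $|S|/4$. The cut is balanced.
\end{proof}

\subsection{From a Move to a Neighbouring Tour}

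We prove Lemma~\ref{lem:dissect} by applying Lemma~\ref{lem:cut} recursively and then patching $X$ along the rectangles.

\medskip\noindent
\textbf{The recursion.} Each node of the recursion tree carries a state $(K,S)$, a drawing $G$ that extends $K$, and a set $A\subseteq E(G)$. The root carries $(T,P)$ together with the $G$ and $A$ of the move. We maintain the following invariant:
\begin{quote}
At depth $j$, deleting at most $jw$ vertices from $G/A$ leaves treewidth at most $R$.
\end{quote}
A node with $|S|\le1$ is a leaf. Any other node has depth less than $D$, and $wD\le s$, so Lemma~\ref{lem:cut} supplies a cut. Child $i$ receives the state $(K_i,S_i)$. Its drawing $G_i$ consists of $\partial U$ and the points of $G$ of class $i$, with new vertices at the corners and at $G\cap\partial U$. Its set $A_i$ consists of $\partial U$ and the parts of $A$ of class $i$.

The drawing $G_i$ extends $K_i$. Indeed, an old vertex of class $i$ remains a landmark, and a new vertex is a corner, a gate, or a crossing of $\partial U$ with a chord.

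To check the invariant, delete from $G_i/A_i$ the at most $w$ vertices into which the boundaries of the rectangles were contracted. A component of $(V(G_i),A_i)$ that avoids $\partial U$ is a whole component of $(V(G),A)$. An edge between two such components is a whole edge of $G$. So the remaining graph is a subgraph of $G/A$, and the invariant holds at depth $j+1$.

Let $a_j$ be the sum of $c(A)$ over the nodes at depth $j$, and let $\pi_j$ be the sum of $c(\partial U)$ over their cuts. Put $\theta=8w/s=200R/h$, so that $18\theta D\le\delta$. There are at most $n$ cuts at each depth. Using $\eta\le1/(ns)$ and $a_0\ge1$, we get
\[
\pi_j\le\theta a_j+8wn\eta\le\theta(a_j+a_0),\qquad a_{j+1}\le a_j+3\pi_j .
\]
By induction, $a_j\le(1+9\theta j)a_0\le2a_0$ and $\pi_j\le3\theta a_0$. The total perimeter of all the rectangles is therefore
\begin{equation}\label{eq:total}
\sum_{j<D}\pi_j\le3\theta D\,a_0\le\frac{\delta a_0}{6}.
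\end{equation}

\noindent
\textbf{Patching.} We transform $X$ from the root downwards. At each stage we have an abstract multigraph made of one \emph{piece} for each current node. A piece is a multiset of edges of the drawing at its node. Distinct pieces are vertex-disjoint except at explicitly identified vertices, called \emph{portals}, even if they overlap in the plane. Each terminal lies in the piece whose set $S$ contains it. We maintain that all degrees are even and that all terminals lie in one component. Initially the only piece is $X$.

To process a cut, subdivide the piece at $\partial U$ and give the edges of class $i$ to child $i$. No old vertex lies on $\partial U$, so each old vertex goes to a single child and keeps its degree.

In each child, add every edge of the boundary of every rectangle once or twice. Choose the multiplicities while walking around the rectangle from its top left corner, so that every other vertex on it has even degree in that child. Finally, identify the three copies of the top left corner. This vertex is a new portal, of degree at most $12$.

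The portal has even degree. To see this, sum the degrees over the three copies of the boundary. Each added edge contributes $2$, as does each crossing by an edge of the old piece, and every vertex other than the portal is even. Connectivity is also preserved: when an edge is severed at a rectangle, its two loose ends lie on copies of the boundary, and these copies are joined at the portal.

Each boundary edge is added at most six times. By \eqref{eq:total}, the final multigraph has length at most $c(X)+\delta a_0$. Take an Euler tour of the component containing the terminals, and shortcut it to a tour $T'$ by keeping one visit to each terminal. Then $c(T')\le c(X)+\delta a_0$, which is the required bound.

The nonempty sets $S$ of the recursion tree form a hierarchy. Fix a node with set $S$. The pieces below it meet the other pieces only at portals created by its proper ancestors. There are at most $wD$ such portals, and the Euler tour visits each at most six times. Every edge of $T'$ that leaves $S$ shortcuts a subwalk containing one of these visits, and different edges use different visits. So at most $6wD$ edges of $T'$ leave $S$, and $T'\in\cN(T)$. This proves Lemma~\ref{lem:dissect}.\qed

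\subsection{Convergence to the Optimum}

Say that a tour $O$ \emph{beats} $T$ if $c(T\setminus O)>(1+\epsilon)\,c(O\setminus T)$.

\begin{lemma}\label{lem:progress}
Suppose $O$ beats the current tour $T$ of Algorithm~\ref{alg}, and let $g=c(T)-c(O)$. Then $g>\epsilon$, the algorithm does not stop at $T$, and its next tour has length at most $c(T)-g/(3n)$.
\end{lemma}

\begin{proof}
Let $a=c(O\setminus T)$, which is at least $1$. Then $g>\epsilon a\ge\epsilon$, and $W=c(T\triangle O)=g+2a<3g/\epsilon$. Hence $5\delta W<g/2$. By Theorem~\ref{thm:structure}, some tour in $\cN(T)$ is shorter than $T$ by at least $g/(2n)>6\tau$. Under $\hat c$ it is shorter by more than $4\tau$, so the algorithm continues. The chosen tour has length at most $c(T)-g/(2n)+2\tau\le c(T)-g/(3n)$, and uncrossing does not lengthen it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By \eqref{eq:stable}, the optimum $O$ beats every other tour. While $T\ne O$, the gap $c(T)-c(O)$ exceeds $\epsilon$, and each iteration multiplies it by at most $1-1/(3n)$. It starts below $2n\Delta$, where $\Delta$ is the spread. So $T=O$ after $O(n\log(n\Delta/\epsilon))$ iterations. Every iteration shortens the tour by at least $2\tau$, so the algorithm then stops. Since $\log\Delta$ is polynomial in $L$, Lemma~\ref{lem:dp} gives the running time.
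\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cert}]
Move the terminals into general position and run the algorithm with parameter $\epsilon/2$. Each iteration gains at least $2\tau$, so there are $O(n^2\Delta/\epsilon)$ iterations. By Lemma~\ref{lem:progress}, the output $T$ satisfies $c(T\setminus O)\le(1+\epsilon/2)\,c(O\setminus T)$ for every tour $O$. For the original distances, the same holds with the factor
\[
\Big(1+\frac\epsilon2\Big)\cdot\frac{1+\epsilon/50}{1-\epsilon/50}\le1+\epsilon .
\]
So $T$ is optimal once every edge outside $T$ is stretched by $1+\epsilon$.
\end{proof}

\section{Roadmap of the Reduction for Theorem~\ref{thm:hard}}\label{sec:roadmap}

We reduce from the stable version of covering by triples. The following statement combines Theorem~3 with the reductions in Sections~4--6 of the full version of \cite{FKS}. It rests on the PCPs of Paradise \cite{Par21} and the isolation theorem of Valiant and Vazirani \cite{VV86}.

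\begin{theorem}[\cite{FKS,Par21}]\label{thm:cover}
There are a constant $\sigma\in(0,1]$ and a randomized polynomial-time reduction that maps a formula $\varphi$ to a family of triples from a set $V$ of $3q$ elements, with the following properties.
\begin{description}
\item[Yes case:] If $\varphi$ is satisfiable, then with probability at least $1/\mathrm{poly}(|\varphi|)$ there is a set $M^*$ of $q$ triples covering $V$ such that every set $M$ of $q$ triples leaves at least $\sigma|M\triangle M^*|$ elements uncovered.
\item[No case:] If $\varphi$ is unsatisfiable, then no $q$ triples cover $V$.
\end{description}
\end{theorem}

We may assume that every element lies in some triple. Let $u(M)$ be the number of elements not covered by $M$, and let $e(M)=\max\{|M|-q,0\}$. We need the Yes case for sets $M$ of arbitrary size.

\begin{claim}\label{clm:anysize}
If $M^*$ is as in the Yes case, then every set $M$ of triples satisfies
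\[
|M\triangle M^*|\le\frac4\sigma\big(u(M)+e(M)\big).
\]
\end{claim}

\begin{proof}
If $|M|\ge q$, discard $e(M)$ triples, which uncovers at most $3e(M)$ more elements. This gives $|M\triangle M^*|\le e(M)+(u(M)+3e(M))/\sigma$. If $|M|<q$, add $q-|M|\le u(M)/3$ triples. This gives $|M\triangle M^*|\le u(M)/3+u(M)/\sigma$.
\end{proof}

Our point set consists of long closed loops, one for each element and one root loop. For each triple there is a small switch, at which its three loops can be spliced into the root loop for a small fee. An exact cover joins all the loops while paying the fewest fees. The loops make up almost all of the length, so a PTAS can afford to ignore the fees. But the edges that two tours share cancel in \eqref{eq:stable}, so the length of the loops does no harm to stability.

\section{Reduction from Stable Covering by Triples to Stable TSP in \texorpdfstring{$\RR^3$}{R3}}\label{sec:hard}

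\subsection{The Reduction}

We first build an induced subgraph of the lattice $\mathbb Z^3$, and then move some of its points slightly.

\medskip\noindent
\textbf{Switches.} The $g$-th triple gets eight points in the plane $z=0$, forming a ring around $(10g,0,0)$. Relative to this centre, they are
\[
\begin{array}{llll}
a_0=(1,1), & a_1=(-1,1), & a_2=(-1,-1), & a_3=(1,-1),\\
b_0=(0,1), & b_1=(-1,0), & b_2=(0,-1), & b_3=(1,0).
\end{array}
\]
The four edges $a_ib_i$ are the \emph{off-edges}. The four edges $b_ia_{i+1}$, with indices modulo $4$, are the \emph{on-edges}. These are the two perfect matchings of the ring. The edge $a_0b_0$ is \emph{owned} by the root, a new symbol not in $V$. Each element of the triple owns one of the other three off-edges.

\medskip\noindent
\textbf{Wires.} For each owner, order its off-edges cyclically. Join the $b$-end of each to the $a$-end of the next by a lattice path, called a \emph{wire}. Number all the wires $1,2,\dots$. Wire $j$ goes straight down from its $b$-end to height $-2j$, and then within that plane to $(10j,10,-2j)$. From there it goes straight up to height $2j$, within that plane to the point above its $a$-end, and straight down.

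For each horizontal part, take a shortest lattice path that avoids certain forbidden $(x,y)$-positions. These are the positions of the other wires' vertical parts in the same half-space ($z>0$ or $z<0$), together with their four lattice neighbours. Such a path exists. All forbidden positions lie in the $5\times5$ squares of lattice points around the positions $(10g,0)$ and $(10j',10)$, and the complement of these squares is connected. Each end of the path can leave its square by two steps straight outward.

Two of the resulting points are at distance $1$ only if they are consecutive on a ring or a wire. Indeed, shortest paths are induced, and horizontal parts lie at distinct nonzero even heights and keep away from the vertical parts of other wires. Vertical parts in the same half-space are at distance at least $\sqrt2$, since only $a$-points have wires above them and only $b$-points have wires below them.

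\medskip\noindent
\textbf{The fee.} Let $\lambda=1/200$. In every switch, move each $b_i$ a distance $\lambda$ towards $a_i$. Let $P$ consist of all the points of the rings and wires. Then:
\begin{itemize}
\item off-edges have length $1-\lambda$, and on-edges have length $1+\lambda$;
\item wire edges have length between $1$ and $1+\lambda$;
\item every other pair, called a \emph{long edge}, has length at least $\sqrt2-2\lambda>1.4$.
\end{itemize}
The size and spread of $P$ are polynomial in the number of triples.

\subsection{Completeness and Stability Analysis}

Assume that $M^*$ is as in the Yes case of Theorem~\ref{thm:cover}.

\medskip\noindent
\textbf{The canonical tour.} Let $F$ consist of all wire edges and off-edges. It covers $P$ by disjoint cycles, one \emph{loop} for each owner. Turning a switch \emph{on} replaces its off-edges by its on-edges. If the four off-edges lie on four different cycles, this merges those cycles into one.

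Turn on the switches of $M^*$ one at a time. Since $M^*$ partitions $V$, each step merges three untouched loops into the cycle that contains the points of the root loop. The result is a tour $O$ with
\begin{equation}\label{eq:opt}
c(O)=c(F)+8\lambda q .
\end{equation}

\noindent
\textbf{An arbitrary tour.} Let $T$ be a tour with $t$ long edges. If $T$ omits $i$ of the two wire edges at an interior point of a wire, then it has $i$ long edges at that point. Every wire edge has such an endpoint, so $T$ omits at most $2t$ wire edges.

Call a switch \emph{dirty} if one of its points meets a long edge of $T$ or an omitted wire edge, and \emph{clean} otherwise. At most $4t$ switches are dirty. In a clean switch, each point meets exactly one ring edge of $T$, so $T$ uses exactly the on-edges or exactly the off-edges. Let $M$ be the set of triples whose switches are clean and on.

\begin{claim}\label{clm:uncovered}
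$u(M)\le14t$.
\end{claim}
\begin{proof}
The tour $T$ has an edge that leaves the loop of any given element $v$. This edge is not in $F$, so it is either long or an on-edge of a triple containing $v$. If $M$ does not cover $v$, then in the second case the switch is dirty. Long edges account for at most $2t$ elements, and dirty switches for at most $12t$.
\end{proof}

\begin{claim}\label{clm:gap}
$c(T)-c(O)\ge\big(t+e(M)\big)/25$.
\end{claim}
\begin{proof}
The set $T\setminus F$ consists of $t$ long edges and $y\ge4|M|$ on-edges. Since $|T|=|F|$, the set $F\setminus T$ also has $t+y$ edges. At most $2t$ of them are wire edges, and the rest are off-edges. Thus
\[
c(T)-c(F)\ge1.4t+(1+\lambda)y-(1-\lambda)(t+y)-4\lambda t\ge(0.4-3\lambda)t+8\lambda|M| .
\]
By Claim~\ref{clm:uncovered}, $q-|M|\le u(M)/3\le5t$, and so $|M|-q\ge e(M)-5t$. Combining this with \eqref{eq:opt},
\[
c(T)-c(O)\ge0.385\,t+0.04\big(e(M)-5t\big)\ge0.04\big(t+e(M)\big).\qedhere
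\]
\end{proof}

\begin{claim}\label{clm:diff}
$c(O\setminus T)\le\frac{250}{\sigma}\big(t+e(M)\big)$.
\end{claim}
\begin{proof}
An edge of $O\setminus T$ is an omitted wire edge, or lies in a dirty switch, or lies in a switch of $M\triangle M^*$. The tour $O$ has four edges in each switch. By Claims~\ref{clm:anysize} and~\ref{clm:uncovered},
\[
|O\setminus T|\le2t+16t+\frac{16}{\sigma}\big(14t+e(M)\big)\le\frac{242}{\sigma}\big(t+e(M)\big).
\]
Each of these edges has length at most $1+\lambda$.
\end{proof}

Put $\epsilon_0=\sigma/10^4$. For every tour $T\ne O$, Claims~\ref{clm:gap} and~\ref{clm:diff} give
\[
c(T\setminus O)-c(O\setminus T)=c(T)-c(O)\ge\frac{\sigma}{6250}\,c(O\setminus T)>\epsilon_0\,c(O\setminus T).
\]
By \eqref{eq:stable}, the instance $P$ is $(1+\epsilon_0)$-stable with optimum $O$.

\subsection{Soundness Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Suppose an algorithm solves $(1+\epsilon_0)$-stable instances in $\RR^3$. Given $\varphi$, apply Theorem~\ref{thm:cover}, construct $P$, and run the algorithm up to its time bound. Collect the triples all of whose on-edges appear in its output. Accept if they are $q$ triples that cover $V$.

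If $\varphi$ is unsatisfiable, no such triples exist, so we reject whatever the algorithm does. If $\varphi$ is satisfiable, then with inverse polynomial probability $P$ is stable with optimum $O$. In that case we recover $M^*$ and accept. Polynomially many repetitions give an algorithm for SAT with one-sided error. It runs in polynomial or quasi-polynomial time if the assumed algorithm does.
\end{proof}

\section{Conclusion}

Euclidean TSP has a PTAS in every fixed dimension, but its $(1+\epsilon)$-stable instances are solvable in quasi-polynomial time in the plane and are NP-hard, under randomized reductions and for a small constant $\epsilon$, from dimension three on. The agreement between approximation and stability that \cite{FKS} found for clustering therefore does not extend to all geometric problems. For TSP, the edges that two solutions share still interact through connectivity, and planarity limits this interaction in a way that bounded dimension does not.

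The main question left open is whether the planar case can be solved in polynomial time. It would also be interesting to find the stability threshold in $\RR^3$, which now lies between $1+\epsilon_0$ and $1.8$.

\end{document}
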